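\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newcommand{\opt}{\mathrm{opt}}

\title{A short proof of convergence in\\ cumulative subtraction games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Cumulative Subtraction, two players take turns collecting pebbles from one heap, in amounts from a fixed finite set of at least two positive integers, and each tries to maximize their lead. Let $m$ be the largest amount. A theorem of Cohensius, Larsson, Meir and Wahlstedt states that taking $m$ is optimal from every heap of size at least $2m^2$, so that the outcome has eventual period $2m$, as Stewart had conjectured. We prove this with two elementary bounds on the outcome and one induction. The proof lowers the threshold to $2(m-1)^2$, which is best possible in terms of $m$. It does without the rearrangement lemma of the original argument, to which we give a counterexample.
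\end{abstract}

\section{Introduction}
Twenty pebbles lie on a table between Alice and Bob. A turn consists in pocketing $3$, $7$ or $9$ of them, Alice goes first, and each player wants to finish as far ahead of the other as possible. Could it be right for Alice to begin with only $3$? And could such modesty still be necessary if the table held a million pebbles?

This is an instance of {\sc cumulative subtraction} (CS), a scoring game studied by Stewart \cite{S1,S2} and by Cohensius, Larsson, Meir and Wahlstedt \cite{CLMW}. We borrow the terminology of \cite{CLMW}.

\begin{definition}[{\sc cumulative subtraction}]
A game is given by a finite set $S$ of positive integers, the \emph{actions}, with $|S|\ge 2$. A \emph{position} is a heap size $x\ge 0$, and an action $s$ is \emph{available} at $x$ if $s\le x$. The players \emph{Positive} and \emph{Negative} alternate, in this order, in choosing an available action and collecting that many pebbles from the heap. Play stops when no action is available. The \emph{result} is Positive's total minus Negative's total.
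\end{definition}

\begin{definition}[Outcome and optimal action]\label{def:outcome}
The \emph{outcome} is $o(x)=0$ for $x<\min S$, and otherwise
$$o(x)=\max\{s-o(x-s)\mid s\in S,\ s\le x\}.$$
We say that the action $s$ \emph{yields} $s-o(x-s)$ at $x$. The largest action that yields $o(x)$ is denoted by $\opt(x)$.
\end{definition}

By backward induction, $o(x)$ is the minimax result. Hence any strategy for Positive gives a lower bound on $o(x)$, and any strategy for Negative gives an upper bound.

\begin{definition}[Convergence and periodicity]
The game $S$ \emph{converges} if $\opt$ is constant from some position on, and then $\xi(S)$ is the first such position. An integer $p>0$ is an \emph{eventual period} of the outcome if $o(x+p)=o(x)$ for all large $x$.
\end{definition}

\begin{notation}
The two largest actions are $m$ and $m-\alpha$, where $\alpha\ge 1$. Taking the largest available action is called \emph{greedy}, and taking any other is called a \emph{sacrifice}.
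\end{notation}

\begin{example}\label{ex:379}
Table~\ref{tab:379} solves Alice's game. At $x=20$ the actions $3,7,9$ yield $1,0,0$ respectively, so she must begin with $3$. The only optimal line of play is $3;9;7$. With a million pebbles she may safely be greedy: Theorem~\ref{thm:main} will show that $9$ is optimal for every $x\ge 57$.
\end{example}

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|c||*{9}{c}|*{9}{c}|*{3}{c}|}
\hline
$x$       &0&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17&18&19&20\\ \hline
$\opt(x)$ &-&-&-&3&3&3&3&7&7&9&9&9&9&7&9&9&9&9&9&7&3\\ \hline
$o(x)$    &0&0&0&3&3&3&0&7&7&9&9&9&6&7&6&9&2&2&0&1&1\\ \hline
\end{tabular}
\caption{The game $S=\{3,7,9\}$ on heaps of at most $20$ pebbles.}
\label{tab:379}
\end{table}

The following fact and its proof are from \cite[Lemma~1]{CLMW}.

\begin{lemma}\label{lem:nonneg}
In every game, $o(x)\ge 0$ for all $x$. Consequently $o(x)\le \opt(x)$ for all $x\ge\min S$.
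\end{lemma}
\begin{proof}
If Positive is always greedy, then none of Negative's actions exceeds the one she has just played.
\end{proof}

\section{Contribution}
We give a short, self-contained proof of the main result of \cite{CLMW} (Theorem~3 and Corollary~5 there): every game converges to the action $m$, with $\xi(S)\le 2m^2$, and $2m$ is an eventual period of its outcome. Apart from the bound, this is Stewart's conjecture \cite[Conjecture~3.1.1]{S1}, \cite[Conjecture~14]{S2}.

\begin{enumerate}
\item Theorem~\ref{thm:main} gives convergence to $m$, with $\xi(S)\le 2(m-1)^2$, and more precisely with a bound of about $2m^2/\alpha$.
\item Corollary~\ref{cor:period} deduces periodicity, as in \cite[Lemma~4]{CLMW}, and shows that $2m$ is the least eventual period.
\item Proposition~\ref{prop:sharp} confirms the value $\xi(\{m-1,m\})=2(m-1)^2$ stated in \cite{CLMW}. Thus no game with largest action $m$ converges later than $\{m-1,m\}$.
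\item Section~\ref{sec:discussion} compares our proof with that of \cite{CLMW}, the only earlier one known to us. That proof rests on a lemma about rearranging optimal play, which fails in Example~\ref{ex:379}.
\end{enumerate}

Two ingredients besides Lemma~\ref{lem:nonneg} are inherited. Stewart obtained the upper bound in Lemma~\ref{lem:bounds} for $r\le m$, with equality for $r\in S$, in the proof of \cite[Lemma~13]{S2}. The idea of exchanging two actions of the same player, which we use once in Lemma~\ref{lem:even}, comes from \cite{CLMW}.

\section{CS with arbitrary support}
Fix any game $S$, and for $k\ge 0$ let
$$Q_k=\{m,\ m-\alpha,\ \ldots,\ m-k\alpha\}.$$
Both of our bounds come from strategies that ignore the opponent.

\begin{lemma}\label{lem:bounds}
For all integers $k,r\ge 0$,
\begin{enumerate}[\rm(a)]
\item $o(2km+r)\le r$;
\item $o(2km+r)\ge 2q-r$, whenever $q\in Q_{k+1}$ and $q\le r$.
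\end{enumerate}
\end{lemma}
\begin{proof}
Let $x=2km+r$. A player who collects $c$ pebbles or more finishes with a lead of at least $2c-x$. Negative can take $m$ on each of his first $k$ turns, and $c=km$ gives (a).

For (b), note that $km+q$ is a sum of $k+1$ actions from $\{m-\alpha,m\}$. Positive can play these on her first $k+1$ turns, because Negative removes at most $km$ pebbles in between and $(km+q)+km\le x$. Now take $c=km+q$.
\end{proof}

\begin{definition}[Admissible pair]
A pair of integers $(k,r)$, with $k\ge 0$ and $r\ge 1$, is \emph{admissible} if $m-k\alpha\le r\le m$.
\end{definition}

For such a pair, $r$ can be rounded up, and also down, to a member of $Q_k$, with an error smaller than $\alpha$. We round up to treat the position $(2k-1)m+r$, and down to treat $2km+r$.

\begin{lemma}\label{lem:odd}
If $(k,r)$ is admissible and $k\ge 1$, then $\opt((2k-1)m+r)=m$.
\end{lemma}
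\begin{proof}
An action $s$ leads to the position $2(k-1)m+r'$, where $r'=r+m-s$. By Lemma~\ref{lem:bounds}(a), the action $m$ yields at least $m-r$. Choose $q\in Q_k$ with $r\le q<r+\alpha$. If $s\ne m$, then $r'\ge r+\alpha>q$, so by Lemma~\ref{lem:bounds}(b) the action $s$ yields at most $s-(2q-r')=m+r-2q\le m-r$.
\end{proof}

\begin{lemma}\label{lem:even}
If $(k,r)$ is admissible, then $\opt(2km+r)=m$.
\end{lemma}
\begin{proof}
Let $x=2km+r$, and use induction on $k$. If $k=0$, then $x=m$ and taking the whole heap is optimal. Let $k\ge 1$, and suppose that $s=\opt(x)\le m-\alpha$. A greedy reply to $s$ leads to
$$y=x-s-m=2(k-1)m+(r+m-s).$$
We claim that $\opt(y)=m$.

If $s\ge r$, then $r+\alpha\le r+m-s\le m$. So $(k-1,r+m-s)$ is admissible, and the claim holds by induction.

If $s<r$, then $o(x-s)\le r-s$ by Lemma~\ref{lem:bounds}(a). Apply Lemma~\ref{lem:bounds}(b) with a $q\in Q_k\subseteq Q_{k+1}$ such that $r-\alpha<q\le r$, to get
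$$r-2\alpha<o(x)=s-o(x-s)\le r-2\,o(x-s).$$
Thus $o(x-s)<\alpha$, and so $o(y)\ge m-o(x-s)>m-\alpha$. By Lemma~\ref{lem:nonneg}, only the action $m$ can yield this much, which proves the claim.

In particular $y\ge m$, so $s$ is available at $x-2m$. We can now trade the opening $s;m;m$ for $m;m;s$:
\begin{align*}
o(x)=s-o(x-s)&\le s-m+o(y) &&\text{($m$ is available at $x-s$)}\\
&=s-o(x-2m-s) &&\text{($\opt(y)=m$)}\\
&\le o(x-2m) &&\text{($s$ is available at $x-2m$)}\\
&=m-o(x-m) &&\text{(Lemma~\ref{lem:odd}).}
\end{align*}
Hence $m$ yields $o(x)$, contrary to $\opt(x)<m$.
\end{proof}

It remains to list the positions that these two lemmas cover.

\begin{theorem}\label{thm:main}
For any game $S$, let $N=m+(2m-\alpha)\left\lfloor\frac{m-2}{\alpha}\right\rfloor$. Then $\opt(x)=m$ for all $x\ge N$, and so
$$\xi(S)\le N\le 2(m-1)^2.$$
\end{theorem}
\begin{proof}
Let $K=\lfloor (m-2)/\alpha\rfloor$. Lemma~\ref{lem:even} with $k=K$ covers $N\le x\le (2K+1)m$. If $k>K$, then $m-k\alpha\le 1$, so $(k,r)$ is admissible for all $1\le r\le m$, and Lemmas~\ref{lem:odd} and~\ref{lem:even} cover $(2k-1)m<x\le(2k+1)m$. Finally, $N\le m+(2m-1)(m-2)=2(m-1)^2$.
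\end{proof}

\begin{corollary}\label{cor:period}
For any game $S$ and all $x\ge N-m$,
$$o(x+m)=m-o(x)\qquad\text{and}\qquad o(x+2m)=o(x).$$
Moreover, $2m$ is the least eventual period of the outcome.
\end{corollary}
\begin{proof}
The first identity is Theorem~\ref{thm:main}, and applying it twice gives the second. If $p<2m$ is an eventual period, then so is $2m-p$, and we may assume that $p\le m$. But Lemma~\ref{lem:bounds} gives $o(2km+m-p)\le m-p$ and $o(2km+m)\ge m$ for every $k$, a contradiction.
\end{proof}

\section{CS with two consecutive actions}
The bound $2(m-1)^2$ is attained for every $m$. The value below appears in \cite[Section~5]{CLMW}, as part of a study of all games with two actions. Here is a direct check.

\begin{proposition}\label{prop:sharp}
If $m\ge 2$ and $S=\{m-1,m\}$, then $\xi(S)=2(m-1)^2$.
\end{proposition}
\begin{proof}
Let $k=m-2$ and $x=2km+1=2(m-1)^2-1$. By Theorem~\ref{thm:main}, we need only show that $\opt(x)\ne m$. For $m=2$ the action $m$ is not available at $x=1$, so let $m\ge 3$. Lemma~\ref{lem:bounds}(b) with $q=r=1$ gives $o(x)\ge 1$. If Positive opens with $m$, let Negative take $m$ on each of his first $k$ turns. At that point Positive is not ahead, and at most
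$$x-km-m-(k-1)(m-1)=m-2$$
pebbles remain, so the game is over. Hence $m$ yields at most $0$.
\end{proof}

\section{Discussion}\label{sec:discussion}
The proof in \cite{CLMW} works with entire lines of play. It first rearranges each player's actions into non-increasing order. It then bounds the number of sacrifices that a player can afford against a greedy opponent, distinguishing who first brings the heap below $m$, and turns this count into a bound on the heap size. The rearrangement relies on \cite[Lemma~2]{CLMW}, according to which a player loses nothing by exchanging two of her actions in an optimal line so that the larger one comes first. This is not true in general.

\begin{example}
For $S=\{3,7,9\}$ and $x=20$, the only optimal line is $3;9;7$, with result $1$, and in it Positive's actions increase. If she exchanges them and opens with $7$, then Negative answers $7$ instead of $9$. The line $7;7;3;3$ follows, with result $0$.
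\end{example}

The trouble is that the opponent may change his reply after the exchange. In Lemma~\ref{lem:even} he has nothing to gain by this, since Lemma~\ref{lem:odd} has already shown that $m$ is his best answer to $m$. One exchange within the first three moves is then enough. There is no need to rearrange whole lines, to count sacrifices, or to examine how the game ends.

Our argument concerns a single heap. It does not settle the conjectures of \cite{CLMW} on two heaps or on the convergence intervals of games with truncated support.

\end{document}
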